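# Strong duality for generalized monotropic programming under constraint qualifications along lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized monotropic programming (GMP) problem, in which a possibly infinite sum of separable closed convex functions is minimized over a closed convex set. Burachik and Majeed derived strong duality from the weak\* closedness of a sum of epigraphs of conjugate functions. For feasible problems with countably many variables in Fréchet spaces, we replace their hypothesis by strictly weaker conditions on linear perturbations of the objective. The first constraint qualification consists of dual attainment, upper semicontinuity of the dual value along lines, and a condition on an affine hull. It is necessary and sufficient for strong duality on any convex, algebraically open set of perturbations that contains a dual feasible one. The second applies when the primal value is finite and the constraint set lies in a closed normable subspace. It involves only rays from the origin and comes with an exact formula for the duality gap. Examples show that countability, metrizability and, for the second result, normability cannot be omitted.

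*Keywords:* Monotropic programming; Fenchel duality; Dual attainment; Algebraic closedness; Convex series; Krein–Šmulian theorem

## 1. Introduction

Monotropic programming, which goes back to Rockafellar [1], minimizes a finite sum of convex functions of separate real variables over a subspace. Bertsekas [2] allowed vector variables, and Boţ and Csetnek [3] let them range over locally convex spaces. Burachik and Majeed [4] passed to infinite sums. Given separated locally convex spaces $\{X_i\}_{i\in I}$ and proper closed convex functions $f_i$ on $X_i$, their generalized monotropic programming (GMP) problem is

$$\min\ f(x):=\sum_{i\in I}f_i(x_i)\quad\text{subject to } x\in K, \tag{P}$$

where $K\subseteq X:=\prod_{i\in I}X_i$ is a closed convex cone or, more generally, a closed convex set. We assume throughout that $f$ is closed and $K\cap\operatorname{dom}f\neq\emptyset$.

Strong duality means that the primal and dual values agree and that the dual value is attained when it is finite. Write $\bar f_i(x):=f_i(x_i)$. The main result of [4], Theorem 3.5 there, gives strong duality when

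$$A:=\operatorname{epi}\delta_K^*+{\sum_{i\in I}}^{*}\operatorname{epi}\bar f_i^{\,*}\quad\text{is weak}^*\text{ closed} \tag{1}$$

and

$$\operatorname{epi}f^*={\sum_{i\in I}}^{*}\operatorname{epi}\bar f_i^{\,*}. \tag{2}$$

Condition (1) is a form of the closed epigraph condition of Burachik and Jeyakumar [5] and Boţ and Wanka [6], which characterizes strong duality under all linear perturbations of the objective [7]. For finite sums, Borwein, Burachik and Yao [8] characterized zero duality gap under all such perturbations through weak\* closures of sums of $\epsilon$-subdifferentials. Duality for infinite sums was studied by Li and Ng [9] and by Dinh, Goberna and Volle [10]. Luc and Volle [11] gave necessary and sufficient conditions for strong duality with infinite separable sums. Hantoute, Kruger and López [12] obtained strong duality for infinite convex programs under a Slater condition by enlarging the dual problem. For conic linear programs, Khanh, Khoa and Mo [13] expressed perturbed strong duality without topology, as the equality of a set like $A$ with the epigraph of a value function.

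For a single problem, strong duality holds exactly when $A$ and its weak\* closure have the same intersection with $\{0\}\times\mathbb R$ (cf. [14]). However, that closure is the epigraph of minus the perturbed primal value, so this criterion is a restatement of the conclusion. Our aim is to obtain strong duality from conditions that involve no closure and no comparison of primal and dual values.

For $u\in X^*$, let $(P_u)$ be problem (P) with objective $f-\langle u,\cdot\rangle$, and let $(D_u)$ be its dual. Denote their values by $p(u)$ and $d(u)$. Put $\operatorname{dom}p:=\{p>-\infty\}$ and $\operatorname{dom}d:=\{d>-\infty\}$. We call $(D_u)$ *solvable* if $d(u)$ is finite and attained.

Let $I$ be countable and let each $X_i$ be a Fréchet space. Let $\Omega\subseteq X^*$ be convex and algebraically open, with $\Omega\cap\operatorname{dom}d\ne\emptyset$. In Theorem 3.1 we prove that strong duality holds at every $u\in\Omega$ if and only if

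- **(L1)** $(D_u)$ is solvable for every $u\in\Omega\cap\operatorname{dom}d$;
- **(L2)** $\limsup_{t\downarrow0}d(u+tw)\le d(u)$ for all $u\in\Omega$ and $w\in X^*$;
- **(L3)** $\operatorname{dom}p\subseteq\operatorname{aff}(\operatorname{dom}d)$.

Condition (L3) is often automatic (Corollary 3.1). In particular, solvability of the dual for all perturbations in a convex absorbing set already forces a zero duality gap (Corollary 3.2).

Suppose in addition that $p(0)$ is finite and that $K$ lies in a closed normable subspace of $X$. The latter always holds for finitely many Banach spaces. In Theorem 3.2 we show that it then suffices to look along rays from the origin:

- **(R1)** for every $u\in\operatorname{dom}p$, $(D_{u/k})$ is solvable for infinitely many $k\in\mathbb N$;
- **(R2)** $\limsup_{t\downarrow0}d(tu)\le d(0)$ for every $u\in\operatorname{dom}p$.

More precisely, under (R1) the duality gap equals the largest jump of $d$ at the origin along a ray. In these settings, (1) implies both constraint qualifications. Neither of them forces $A$ to be closed, even locally and in a Hilbert space, and both allow duality gaps under arbitrarily small perturbations (Example 3.1).

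For uncountable $I$, or for non-metrizable spaces, both theorems can fail (Example 3.5). In that generality we only show that (2) is redundant (Lemma 3.1).

When $X$ is finite dimensional, our results follow from standard facts on relative interiors [15, Theorems 6.1 and 7.5]. When every $X_i$ is finite dimensional, Theorem 3.1 is essentially a consequence of the classical description of the finite topology in countable dimension [16]. The new content concerns infinite dimensional $X_i$. The proofs use convex series in the sense of Jameson [17]. The construction of a perturbation as a rapidly convergent series is in the spirit of the proofs of James' weak compactness theorem (see [18]).

The paper is organized as follows. Section 2 fixes notation and recalls the results we use. Section 3 introduces the perturbed problems, proves the two duality theorems, and ends with examples. Section 4 gives our conclusions. Two technical lemmas are proved in the Appendix.

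## 2. Preliminaries

Let $E$ be a real separated locally convex space. Unless a norm is mentioned, $E^*$ carries the weak\* topology, and $\overline S$ denotes the weak\* closure of $S\subseteq E^*$. We write $\operatorname{aff}$ for the affine hull, $\delta_C$ for the indicator function of a set $C$, and $g^*(v):=\sup_x\{\langle v,x\rangle-g(x)\}$ for the conjugate of $g$. The dual cone of a cone $K$ is $K^*:=\{v:\langle v,x\rangle\ge0\ \forall x\in K\}$.

**Lemma 2.1** ([19, Theorem 2.3.10]). *If $g,h$ are proper closed convex functions on $E$ whose domains meet, then $\operatorname{epi}(g+h)^*=\overline{\operatorname{epi}g^*+\operatorname{epi}h^*}$.*

Suppose that $E$ is a Fréchet space. The polars of a decreasing base of neighbourhoods of $0$ form an increasing sequence $(B_m)$ of compact absolutely convex sets. Every bounded subset of $E^*$ lies in some $B_m$.

**Lemma 2.2** (Krein–Šmulian; [20, IV.6.4]). *Let $E$ be a Fréchet space. A convex set $H\subseteq E^*$ is closed if $\overline{H\cap B_m}\subseteq H$ for every $m$.*

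**Definition 2.1.** For $y,a\in E^*$ put $(y,a]:=\{(1-t)y+ta:0<t\le1\}$.

1. A set $U$ is *algebraically open* if it meets every line in an open subset of that line.
2. A convex set $H$ is *closed along lines in* $U$ if $y\in U$ and $(y,a]\subseteq H$ imply $y\in H$. When $U=E^*$ we omit "in $U$".
3. A bounded set $S$ is *$\sigma$-convex* if $\sum_j\lambda_jx_j$ converges to a point of $S$ whenever $x_j\in S$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$.
4. A *copy* of a convex set $S$ is a set $(1-\eta)b+\eta S$ with $b\in S$ and $0<\eta\le1$.

Compact convex sets are $\sigma$-convex. A convex set that is closed along lines has closed finite dimensional sections, and a convex algebraically open set has open finite dimensional sections [15, Theorem 6.1 and Corollary 6.4.1].

**Definition 2.2** (cf. [9]). For $a_i\in\mathbb R\cup\{+\infty\}$, the sum $\sum_{i\in I}a_i$ is the limit in $\mathbb R\cup\{+\infty\}$, when it exists, of the net of finite partial sums. For sets $S_i\subseteq E^*$, the set $\sum^*_{i\in I}S_i$ consists of the weak\* limits of the nets of finite partial sums of families $(s_i)$ with $s_i\in S_i$.

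**Remark 2.1.** The dual of $X=\prod_iX_i$ is $\bigoplus_iX_i^*$ [20, IV.4.3]. Thus each $v\in X^*$ has finitely many nonzero components $v_i$, and $\langle v,x\rangle=\sum_i\langle v_i,x_i\rangle$. A countable product of Fréchet spaces is a Fréchet space.

## 3. Duality results for the GMP problem

Throughout this section each $f_i$ is proper, closed and convex. The sum $f$ is defined on all of $X$ and is closed. The set $K$ is closed and convex, and it meets $\operatorname{dom}f$.

### 3.1. Primal and dual problems

For $u\in X^*$ we consider

$$p(u):=\inf_{x\in K}\{f(x)-\langle u,x\rangle\}, \tag{$P_u$}$$

$$d(u):=\sup_{v\in X^*}\Big\{-\delta_K^*(-v)-\sum_{i\in I}f_i^*(u_i+v_i)\Big\}. \tag{$D_u$}$$

If $K$ is a cone, the first term in $(D_u)$ expresses the constraint $v\in K^*$. For $u=0$ this is the pair of problems studied in [4].

The first formula below appears in [4, Remark 2.1] for $v\in\operatorname{dom}f^*$. It shows that (2) is no restriction.

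**Lemma 3.1.** *For every $v\in X^*$ we have $f^*(v)=\sum_if_i^*(v_i)$. Moreover, (2) holds.*

**Proof.** Fix $\bar x\in\operatorname{dom}f$ and put $\gamma_i:=f_i^*(v_i)+f_i(\bar x_i)-\langle v_i,\bar x_i\rangle\in[0,+\infty]$. Then $\sum_if_i^*(v_i)$ exists and equals $\langle v,\bar x\rangle-f(\bar x)+\sum_i\gamma_i$. Summing the Fenchel–Young inequalities gives $f^*(v)\le\sum_if_i^*(v_i)$. Taking the supremum only over points that agree with $\bar x$ outside a finite set $J$ gives

$$f^*(v)\ge\langle v,\bar x\rangle-f(\bar x)+\sum_{i\in J}\gamma_i.$$

Since $J$ is arbitrary, the formula follows.

The set $\operatorname{epi}\bar f_i^{\,*}$ consists of the pairs $(w,r)$ with $w_j=0$ for $j\ne i$ and $f_i^*(w_i)\le r$. Hence $(v,r)$ belongs to the right-hand side of (2) exactly when $r=\sum_ir_i$ for some real numbers $r_i\ge f_i^*(v_i)$. This implies $f^*(v)\le r$. Conversely, if $f^*(v)\le r$, take $r_i=f_i^*(v_i)$ and add $r-f^*(v)$ to one of these numbers. □

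**Lemma 3.2.** *The set $A$ in (1) is convex and has the following properties.*

1. *$(u,r)\in A$ if and only if the objective of $(D_u)$ is at least $-r$ at some $v$.*
2. *$\overline A=\{(u,r):p(u)\ge-r\}$.*
3. *If $I$ is countable and each $X_i$ is a Fréchet space, then $A$ is the union of an increasing sequence of compact convex sets.*

**Proof.** By Lemma 3.1, $A=\operatorname{epi}\delta_K^*+\operatorname{epi}f^*$. This gives convexity and part 1. Since $-p=(f+\delta_K)^*$, part 2 is Lemma 2.1. For part 3, take $E=X\times\mathbb R$ and the sets $(\operatorname{epi}\delta_K^*\cap B_n)+(\operatorname{epi}f^*\cap B_n)$. □

It follows that $d$ and $p$ are concave, $p$ is upper semicontinuous, and $d\le p<+\infty$. Strong duality holds at $u$ exactly when $A$ and $\overline A$ have the same intersection with $\{u\}\times\mathbb R$. In particular, (1) alone gives strong duality at every $u$, for arbitrary $I$ and $X_i$.

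### 3.2. Strong duality

We begin with the geometric form of our first result. The set $U$ below need not have interior points, even for the norm of a dual Banach space.

**Proposition 3.1.** *Let $E$ be a Fréchet space, and let $G\subseteq E^*$ be the union of an increasing sequence $(Q_n)$ of compact convex sets. Let $U$ be convex and algebraically open, with $U\cap G\neq\emptyset$. If $G$ is closed along lines in $U$ and $\overline G\subseteq\operatorname{aff}G$, then $\overline G\cap U\subseteq G$.*

**Proof.** By Zorn's lemma there is a convex set $H$ that is maximal subject to

$$G\subseteq H\subseteq\overline G,\qquad H\cap U\subseteq G. \tag{3}$$

It suffices to prove that $H$ is closed.

*Step 1: $H$ is closed along lines.* Let $H'$ be the set of all $y$ such that $(y,a]\subseteq H$ for some $a$. It is convex, and $H\subseteq H'\subseteq\overline G$. If $y\in H'\cap U$, then an initial part of the corresponding segment lies in $H\cap U\subseteq G$, so $y\in G$. Thus $H'$ satisfies (3), and $H'=H$.

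*Step 2: each $H\cap B_m$ is $\sigma$-convex.* Let $x=\sum_j\lambda_jx_j$ be a convex series with $x_j\in H\cap B_m$. It converges in the compact convex set $\overline G\cap B_m$.

The set $Z:=(\overline G\cap B_m)-(\overline G\cap B_m)$ is compact and absolutely convex. Its span, normed by the gauge of $Z$, is therefore a Banach space whose topology is finer than the weak\* topology. Since $\overline G\subseteq\operatorname{aff}G$, this space is contained in

$$\operatorname{span}(G-G)=\bigcup_nn(Q_n-Q_n).$$

The sets in this union are closed, convex and symmetric. By Baire's theorem, $Z\subseteq c(Q-Q)$ for some $c>0$ and some $Q=Q_n$.

Put $\rho_N:=\sum_{j>N}\lambda_j$. The point $\sum_{j\le N}\lambda_jx_j+\rho_Nx_1$ lies in $H$ and differs from $x$ by an element of $\rho_NZ$. Hence, for every $l\ge1$, we can write

$$x=y_l+4^{-l}(a_l-b_l),\qquad y_l\in H,\quad a_l,b_l\in Q.$$

Let $b:=\sum_l2^{-l}b_l\in Q$. For each $l$ we have $b=2^{-l}b_l+(1-2^{-l})b_l'$ with $b_l'\in Q$. Therefore

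$$x+2^{-l}b=y_l+4^{-l}a_l+(2^{-l}-4^{-l})b_l'\in(1+2^{-l})H.$$

By convexity $(x,b]\subseteq H$, and Step 1 gives $x\in H$.

*Step 3: $\overline{H\cap B_m}\cap U\subseteq H$ for every $m$.* Put $S:=H\cap B_m$, and suppose that $y\in(\overline S\cap U)\setminus H$. After translating all the sets, we may assume that $y=0$. The set $S$ remains bounded and $\sigma$-convex.

Choose $a\in G\cap U$. By Step 1, the set $[0,a]\cap H$ has a point $z$ nearest to $0$, and $z\in U$. On the convex cone $\Gamma:=\bigcup_{\mu>0}\mu H$ define

$$g(w):=\max\{\mu>0:w\in\mu H\}.$$

The maximum exists because $H$ is closed along lines and $0\notin H$. The function $g$ is positively homogeneous and superadditive. Moreover, $g\ge1$ on $H$ and $g(z)=1$.

Fix $x\in S$ and put $\mu_k:=g(z+x/k)\ge1$. The points $(z+x/k)/\mu_k$ lie in the closed set $H\cap\operatorname{span}\{z,x\}$. If $\tau\in[0,1]$ is a cluster point of $(1/\mu_k)$, then $\tau z\in H$, so $\tau=1$. Thus $\mu_k\to1$, and these points converge to $z$ in $\operatorname{span}\{z,x\}$. For large $k$ they lie in $H\cap U\subseteq G$.

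For $k,n\in\mathbb N$ define the convex function $h_{k,n}(x):=-g(z+x/k)$ on $S$, and the compact set

$$T_{k,n}:=\{(x,-\mu):x\in\overline S,\ 1\le\mu\le2,\ z+x/k\in\mu Q_n\}.$$

Since $Q_n\subseteq H$,

$$(x,-\mu)\in T_{k,n}\quad\Longrightarrow\quad g(z+x/k)\ge\mu. \tag{4}$$

We have just shown that every $x\in S$ satisfies $(x,h_{k,n}(x))\in T_{k,n}$ for some pair $(k,n)$. By Lemma A.1, a single pair $(k,n)$ works for all points of some copy $(1-\eta)b+\eta S$.

Put $w:=z+(1-\eta)b/k\in\Gamma$. Superadditivity gives $g(w+\eta x/k)\ge g(w)+\eta/k$ for $x\in S$. So, for every $x\in S$,

$$\big((1-\eta)b+\eta x,\,-\mu\big)\in T_{k,n}\quad\text{for some }\mu\ge g(w)+\eta/k.$$

Since $T_{k,n}$ is compact and $0\in\overline S$, the same is true for $x=0$. Now (4) gives $g(w)\ge g(w)+\eta/k$, a contradiction.

By Step 3, the convex set $\bigcup_m\overline{H\cap B_m}$ satisfies (3). It contains $H$, so it equals $H$. By Lemma 2.2, $H$ is closed. □

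**Theorem 3.1.** *Let $I$ be countable and let each $X_i$ be a Fréchet space. Let $\Omega\subseteq X^*$ be convex and algebraically open, with $\Omega\cap\operatorname{dom}d\ne\emptyset$. Then strong duality holds at every $u\in\Omega$ if and only if (L1), (L2) and (L3) hold. In particular, if these conditions hold and $0\in\Omega$, then*

$$\inf_{x\in K}\sum_{i\in I}f_i(x_i)=\max_{v\in X^*}\Big\{-\delta_K^*(-v)-\sum_{i\in I}f_i^*(v_i)\Big\}. \tag{5}$$

**Proof.** Assume (L1)–(L3). The set $U:=\Omega\times\mathbb R$ is convex and algebraically open, and it meets $A$.

Suppose that $(u,r)\in U$ and $(u+tw,r+ts)\in A$ for $0<t\le1$. Then $d(u+tw)\ge-r-ts$, so $d(u)\ge-r$ by (L2). By (L1) and Lemma 3.2(1), $(u,r)\in A$. Thus $A$ is closed along lines in $U$.

The projection of $A$ onto $X^*$ is $\operatorname{dom}d$, and $A+(\{0\}\times\mathbb R_+)=A$. Hence $\operatorname{aff}A=\operatorname{aff}(\operatorname{dom}d)\times\mathbb R$. By (L3) and Lemma 3.2(2), this set contains $\overline A$. Lemma 3.2(3) and Proposition 3.1 now give $\overline A\cap U\subseteq A$, which is strong duality on $\Omega$.

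Conversely, assume strong duality on $\Omega$. Then (L1) holds. For $u\in\Omega$ we have

$$\limsup_{t\downarrow0}d(u+tw)\le\limsup_{t\downarrow0}p(u+tw)\le p(u)=d(u),$$

which is (L2). Finally, let $u_0\in\Omega\cap\operatorname{dom}d$ and $u\in\operatorname{dom}p$. For small $t>0$, the point $(1-t)u_0+tu$ lies in $\Omega\cap\operatorname{dom}p\subseteq\operatorname{dom}d$. Hence $u\in\operatorname{aff}(\operatorname{dom}d)$. □

Condition (1) is equivalent to the case $\Omega=X^*$ of (L1)–(L3). In many situations (L3) can be omitted, and the criterion then refers to the dual problem only.

**Corollary 3.1.** *In the setting of Theorem 3.1, condition (L3) holds in each of the following cases.*

1. *For every $i$, either $X_i$ is finite dimensional or $\operatorname{aff}(\operatorname{dom}f_i^*)=X_i^*$.*
2. *$K$ is bounded, or $K$ is a cone with $K^*-K^*=X^*$.*

*In these cases strong duality on $\Omega$ is equivalent to (L1) and (L2).*

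**Proof.** We have $\operatorname{dom}d=\operatorname{dom}\delta_K^*+\operatorname{dom}f^*$ and, by Lemma 3.2(2), $\operatorname{dom}p\subseteq\overline{\operatorname{dom}d}$. So it is enough to show that the subspace $L$ parallel to $\operatorname{aff}(\operatorname{dom}d)$ is closed. In case 2, $L=X^*$.

Consider case 1. By Lemma 3.1, a point of $\operatorname{dom}f^*$ stays in $\operatorname{dom}f^*$ when its $i$th component is replaced by any point of $\operatorname{dom}f_i^*$. Hence $L$ contains $X_i^*$ whenever $X_i$ is infinite dimensional. A linear functional on $X^*$ that vanishes on $L$ is zero on these summands, and on each remaining summand it is evaluation at a point of $X_i$. It is therefore evaluation at a point of $X$. So $L$ is an intersection of closed subspaces. □

For example, $\operatorname{aff}(\operatorname{dom}f_i^*)=X_i^*$ if $f_i$ is coercive on a Banach space. The same is true if $\operatorname{dom}f_i$ lies in the positive cone of a Banach lattice.

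**Corollary 3.2.** *Let $I$ be countable and let each $X_i$ be a Fréchet space. If $(D_u)$ is solvable for every $u$ in a convex absorbing set $V\subseteq X^*$, then (5) holds.*

**Proof.** The set $\Omega:=\bigcup_{0\le t<1}tV\subseteq V$ is convex and algebraically open, and it contains $0$. Conditions (L1) and (L3) are immediate. Condition (L2) holds because a finite concave function on an open interval is continuous. □

### 3.3. A constraint qualification along rays

We now suppose that $K$ lies in a closed normable subspace of $X$. This covers finitely many Banach spaces. It also covers a countable sum of functions on a single Banach space, where $K$ is a subset of the diagonal.

The next result needs no constraint qualification. It produces a ray on which, at the rational parameters, dual attainment and a duality gap never occur together.

**Proposition 3.2.** *Let $I$ be countable and let each $X_i$ be a Fréchet space. Assume that $K$ lies in a closed normable subspace $Y$ of $X$ and that $p(0)$ is finite. Then there is $u\in\operatorname{dom}p$ such that, for every rational $t\in(0,1)$,*

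$$(D_{tu})\text{ is solvable}\quad\Longrightarrow\quad d(tu)=p(tu). \tag{6}$$

**Proof.** By adding a constant to one $f_i$, we may assume that $p(0)=0$. Fix a norm defining the topology of $Y$, so that $Y$ is a Banach space.

The function $\delta_K^*$ is invariant under translations by $Y^\perp$. Hence $p(u)$, $d(u)$ and the solvability of $(D_u)$ depend only on $u|_Y$. The restriction map $X^*\to Y^*$ is continuous and onto. Define convex functions on $Y^*$ by

$$\varphi(u|_Y):=-d(u),\qquad\psi(u|_Y):=-p(u).$$

Then $\psi\le\varphi$ and $\psi(0)=0$. The function $\psi$ is the conjugate of the proper function $(f+\delta_K)|_Y$, so it is lower semicontinuous and bounded below on bounded sets.

Let $Q_n\subseteq Y^*\times\mathbb R$ be the images of the compact sets in Lemma 3.2(3). By that lemma,

$$Q_n\subseteq\operatorname{epi}\varphi,\qquad\operatorname{epi}\psi\subseteq\overline{\operatorname{epi}\varphi}, \tag{7}$$

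and solvability of $(D_u)$ implies that $(u|_Y,\varphi(u|_Y))\in Q_n$ for all large $n$.

Choose $\rho,R>0$ so that $\psi(w)>-R$ whenever $\|w\|\le\rho$, and so that

$$O:=\{(w,r):\|w\|<\rho,\ |r|<R\}$$

meets $\operatorname{epi}\varphi$. Let $B$ be the norm closure of $O$. The set $S:=B\cap\operatorname{epi}\psi$ is compact and convex, and it contains $0$. For rational $t\in(0,1)$ and $n\in\mathbb N$, put

$$F_{t,n}:=\{(w,r)\in S:(tw,\varphi(tw))\in Q_n,\ \ \psi(tw)+1/n\le\varphi(tw)\}.$$

These sets have the form considered in Lemma A.1, with $h_{t,n}(w,r):=\varphi(tw)$ and

$$T_{t,n}:=\{((w,r),s)\in S\times\mathbb R:(tw,s)\in Q_n,\ \ \psi(tw)+1/n\le s\}.$$

We claim that no $F_{t,n}$ contains a copy of $S$.

Suppose that $W=(1-\eta)b+\eta S\subseteq F_{t,n}$. Put $\theta:=t\eta$ and

$$c=(w_0,r_0):=\frac{t(1-\eta)}{1-t\eta}\,b.$$

The coefficient of $b$ lies in $[0,1)$, so $c\in S\cap O$. Moreover, $tW=(1-\theta)c+\theta S$, and this set contains $c$. By the definition of $F_{t,n}$,

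$$(w,\varphi(w))\in Q_n\ \text{ for all }(w,r)\in tW,\qquad\psi(w_0)+1/n\le\varphi(w_0)<+\infty. \tag{8}$$

Consider the convex set

$$M:=\big\{(w,r)\in\operatorname{epi}\psi:\ \varphi((1-\theta)w_0+\theta w)\le(1-\theta)\varphi(w_0)+\theta r\big\}.$$

Since $\varphi$ is convex, $M$ contains $\operatorname{epi}\varphi$, and in particular $M$ meets $O$. By (7) and (8), $M\cap B$ is the set of those $(w,r)\in S$ for which

$$((1-\theta)w_0+\theta w,\,s)\in Q_n\quad\text{for some }s\le(1-\theta)\varphi(w_0)+\theta r.$$

This set is closed, because $S$ and $Q_n$ are compact. Lemma A.2 and (7) give $\operatorname{epi}\psi\cap O\subseteq M$.

Now $\|w_0\|<\rho$ and $-R<\psi(w_0)\le r_0<R$, so $(w_0,\psi(w_0))\in M$. This means that

$$\varphi(w_0)\le(1-\theta)\varphi(w_0)+\theta\psi(w_0),$$

which contradicts (8). The claim is proved.

By Lemma A.1, some $(w,r)\in S$ lies in none of the sets $F_{t,n}$. Any $u\in X^*$ with $u|_Y=w$ belongs to $\operatorname{dom}p$ and satisfies (6). □

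**Theorem 3.2.** *Let $I$ be countable and let each $X_i$ be a Fréchet space. Assume that $K$ lies in a closed normable subspace of $X$, that $p(0)$ is finite, and that (R1) holds. Then $(D_0)$ is solvable and*

$$p(0)-d(0)=\max_{u\in\operatorname{dom}p}\ \lim_{t\downarrow0}\big(d(tu)-d(0)\big). \tag{9}$$

*Consequently, (5) holds if and only if (R2) holds.*

**Proof.** Condition (R1) with $u=0$ says that $(D_0)$ is solvable. Let $u\in\operatorname{dom}p$. By (R1), the concave function $t\mapsto d(tu)$ is finite on some interval $[0,1/k]$. So its limit as $t\downarrow0$ exists, and

$$\lim_{t\downarrow0}d(tu)\le\limsup_{t\downarrow0}p(tu)\le p(0).$$

Now take $u$ from Proposition 3.2. By (R1) and (6), for infinitely many $k$ we have

$$d(u/k)=p(u/k)\ge(1-1/k)\,p(0)+p(u)/k.$$

For this $u$ the limit equals $p(0)$. This proves (9), and the last assertion follows. □

**Corollary 3.3.** *Let $I$, the spaces $X_i$ and the set $K$ be as in Theorem 3.2. If, for every $u\in X^*$, the problem $(D_{u/k})$ is solvable for infinitely many $k$, then (5) holds.*

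**Proof.** The case $u=0$ shows that $p(0)\ge d(0)>-\infty$, and (R1) holds. Applying the hypothesis to $u$ and $-u$ shows that $t\mapsto d(tu)$ is finite near $0$, hence continuous at $0$. This gives (R2). □

**Remark 3.1.** Suppose that the spaces and $K$ are as in Theorem 3.2 and that $p(0)$ is finite. By Theorem 3.1,

$$(1)\ \Longrightarrow\ \text{(L1)–(L3) for some admissible }\Omega\ni0\ \Longrightarrow\ \text{(R1) and (R2)}.$$

Here "admissible" means convex, algebraically open and meeting $\operatorname{dom}d$. Example 3.1 shows that both implications are strict. The other examples test the hypotheses of the two theorems. In all of them $K$ is a closed subspace.

**Example 3.1.** Let $V$ be a Hilbert space. Let $C\subseteq V\times\mathbb R$ be nonempty, closed and convex, with projection $C_0$ onto $V$. Take $I=\{1\}$, $X=V\times\mathbb R$, $f=\delta_C^*$ and $K=V\times\{0\}$. The values $p$ and $d$ depend only on the $V$-component of the perturbation, and

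$$d=-\delta_{C_0},\qquad p=-\delta_{\overline{C_0}},\qquad A=C_0\times\mathbb R\times\mathbb R_+.$$

The dual is solvable whenever its value is finite.

(a) Let $V=\ell^2\times\mathbb R$, $\Pi=\{(w,s):s\ge\|w\|^2\}$ and $a_n=(e_n/n,1/n^2)$. The function

$$l_n(w,s):=s-\|w\|^2+\|w-e_n/n\|^2$$

is continuous and affine. It is nonnegative on $\Pi$ and vanishes there only at $a_n$. Let $C$ be the epigraph of the closed convex function

$$\delta_\Pi+\sum_n\max\{0,-\log(4n^2l_n)\},$$

where $-\log\tau=+\infty$ for $\tau\le0$. On $\Pi$, the $n$th term is nonzero only if $\|w-e_n/n\|<1/(2n)$, and these balls are disjoint. Hence $C_0=\Pi\setminus\{a_n:n\ge1\}$ and $\overline{C_0}=\Pi$.

Choose a linear functional $\xi$ on $\ell^2$ with $\xi(e_n)=n$. The inequality $\xi(w)<1$ defines an admissible set $\Omega\ni0$ that avoids every $a_n$. So (L1)–(L3) hold on $\Omega$. Yet the duality gap is infinite at $a_n$, and $a_n\to0$ in norm. Thus $A$ is not relatively closed in any norm neighbourhood of the origin. Condition (1) fails, and so does the condition of [8, Theorem 3.2], which is equivalent to $p=d$.

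(b) Let $V=\mathbb R^2$ and

$$C=\{(w,s,\lambda):\lambda\ge0,\ s\ge w^2,\ w^2\le\lambda(s-w^2)\}.$$

This set is closed and convex, and $C_0=\{s>w^2\}\cup\{0\}$. For $u\in\overline{C_0}$ and $0\le t<1$ we have $tu\in C_0$, so (R1) and (R2) hold. There is a duality gap at $(w,w^2)$ for every $w\ne0$. So no admissible $\Omega\ni0$ satisfies (L1)–(L3).

**Example 3.2** (attainment at $u=0$ alone is not enough). Let $X_1=\ell^1$, $X_2=\mathbb R$ and $K=\{(y,\sum_ny_n/n):y\in\ell^1\}$. Put $\Delta:=\{y\ge0:\sum_ny_n\le1\}$, and take $f_1(y)=\delta_\Delta(y)-\sum_ny_n$ and $f_2=\delta_{\{0\}}$. The only feasible point is $0$, so $p\equiv0$. On the other hand,

$$d(u)=-\inf_{\lambda\in\mathbb R}\max\Big\{0,\,1+\sup_n(u_{1,n}-\lambda/n)\Big\}=-\max\Big\{0,\,1+\limsup_nu_{1,n}\Big\}.$$

This function is finite and Lipschitz, so (L2), (L3) and (R2) hold. The problem $(D_0)$ is solved by $\lambda=0$. Nevertheless $d(0)=-1<p(0)$.

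**Example 3.3** ((L3) cannot be omitted). Let $X_1=X_2=\ell^2$, and let $K$ be the graph of $Ty:=(y_n/n)_n$. The vector $c:=(1/n)_n$ is not in the range of $T$. Take $f_1=\max\{\langle c,\cdot\rangle,-1\}$ and $f_2=\delta_{\{0\}}$, so that $p\equiv0$.

If $u_1\in\theta c+T(\ell^2)$ with $\theta\in[0,1]$, then $d(u)=\theta-1$ and this value is attained. For all other $u$ we have $d(u)=-\infty$. On each line, $d$ is therefore affine on a closed, possibly empty or degenerate, interval and equals $-\infty$ outside it. So (L1) and (L2) hold with $\Omega=X^*$, but $d(0)=-1<p(0)$.

**Example 3.4** (normability cannot be omitted from Theorem 3.2). Consider real variables $y$, $x_n$ $(n\ge0)$ and $s_{nk}$ $(n,k\ge1)$. Define $K$ by the equations

$$s_{nk}=y+x_0/n+x_n/k.$$

Give $y$ the cost $y+\delta_{[-1,\infty)}(y)$, and give every other variable the cost $\delta_{\mathbb R_+}$. A point of $K$ is feasible exactly when $y\ge0$ and all $x_n\ge0$.

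On the feasible set, the objective of $(P_u)$ is a finite linear combination $c_*y+\sum_nc_nx_n$. So $p(u)=0$ if all these coefficients are nonnegative, and $p(u)=-\infty$ otherwise. The dual maximizes $\sum_{n,k}\lambda_{nk}-c_*$ over finitely supported $\lambda\ge0$, subject to

$$\sum_{n,k}\lambda_{nk}\le c_*,\qquad\sum_{n,k}\frac{\lambda_{nk}}n\le c_0,\qquad\sum_k\frac{\lambda_{nk}}k\le c_n\quad(n\ge1).$$

For $u\in\operatorname{dom}p$, let $N$ be the largest $n\ge1$ with $c_n>0$, or $N=0$ if there is none. Then $d(u)=\min\{c_*,Nc_0\}-c_*$. This value is attained with a single multiplier $\lambda_{Nk}$ for large $k$, or with $\lambda=0$ if $N=0$. The perturbation $tu$ gives the coefficients $1-t+tc_*$ and $tc_n$, so $d(tu)\to-1=d(0)$ as $t\downarrow0$. Thus (R1) and (R2) hold, although $p(0)=0$.

**Example 3.5** (countability and metrizability cannot be omitted). Let $X_0=\ell^1([0,\omega_1))$ and $X_\alpha=\ell^1([0,\alpha))$ for $1\le\alpha<\omega_1$. Let $K$ consist of the points $(y,(y|_{[0,\alpha)})_\alpha)$ with $y\in X_0$. It is a closed normable subspace. Define $f_0$ on $X_0$ by the formula used for $f_1$ in Example 3.2, and put $f_\alpha=\delta_{\{0\}}$ for $\alpha\ge1$. Then $p\equiv0$ and

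$$d(u)=-\inf_\lambda\max\Big\{0,\,1+\sup_\gamma(u_{0,\gamma}-\lambda_\gamma)\Big\},$$

where $\lambda$ ranges over the bounded families with countable support.

The nonincreasing function $\alpha\mapsto\sup_{\gamma\ge\alpha}u_{0,\gamma}$ attains its infimum at some countable ordinal $\alpha_0$. So the infimum over $\lambda$ is attained at a large multiple of the characteristic function of $[0,\alpha_0)$. Thus $(D_u)$ is solvable for every $u$, and (L1)–(L3) with $\Omega=X^*$, (R1) and (R2) all hold. However, $d(0)=-1<p(0)$.

Adding trivial factors gives such an example for every uncountable $I$. Merging the spaces $X_\alpha$, $\alpha\ge1$, into one factor gives an example with two complete spaces, one of which is not metrizable.

## 4. Conclusion

For feasible GMP problems with countably many variables in Fréchet spaces, the weak\* closedness condition of [4] can be replaced by (L1)–(L3). These conditions characterize strong duality on convex algebraically open sets of perturbations that meet $\operatorname{dom}d$. When the primal value is finite and the constraint set lies in a closed normable subspace, the weaker conditions (R1) and (R2) suffice, and (R1) alone gives formula (9) for the gap. Dual attainment for the perturbed problems is essential to both results, as Example 3.2 shows.

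We do not know whether the direction in Proposition 3.2 can be chosen so that (6) holds for all real $t\in(0,1)$. It would also be of interest to identify classes of problems with uncountable $I$ for which Theorem 3.1 remains true.

## Appendix

**Lemma A.1.** *Let $E$ be a separated locally convex space, and let $S\subseteq E^*$ be nonempty, bounded and $\sigma$-convex. For $j\in\mathbb N$, let $h_j:S\to\mathbb R\cup\{+\infty\}$ be convex and let $T_j\subseteq E^*\times\mathbb R$ be compact. Assume that $h_j(x)\le r$ whenever $x\in S$ and $(x,r)\in T_j$. If the sets*

$$F_j:=\{x\in S:(x,h_j(x))\in T_j\}$$

*cover $S$, then one of them contains a copy of $S$.*

**Proof.** Suppose that no $F_j$ contains a copy. We first show that, for every copy $W$ and every $j$, there are $w\in W$ and $\delta\in(0,1/2]$ such that

$$W':=(1-\delta)w+\delta W\quad\text{does not meet }F_j. \tag{A.1}$$

The set $W'$ is a copy of $S$ contained in $W$. Since $W$ is bounded, $W'$ lies in any given neighbourhood of $w$ when $\delta$ is small. Let $\pi:E^*\times\mathbb R\to E^*$ be the projection.

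If some $w\in W$ lies outside the compact set $\pi(T_j)$, then (A.1) holds for small $\delta$.

Otherwise $W\subseteq\pi(T_j)$, and so $h_j$ is bounded above on $W$ by a real number $\beta$. Choose $w\in W\setminus F_j$. The nonempty compact set $\{r:(w,r)\in T_j\}$ lies in $(h_j(w),+\infty)$. Take $\rho$ strictly between $h_j(w)$ and the minimum of this set. Then $w$ lies outside the compact set $N:=\pi(T_j\cap\{r\le\rho\})$. For small $\delta$, the set $W'$ misses $N$, and

$$h_j\le(1-\delta)h_j(w)+\delta\beta\le\rho\quad\text{on }W'.$$

A point of $W'\cap F_j$ would therefore belong to $N$. This proves (A.1).

Starting from $W_0:=S$, use (A.1) to choose $W_j=(1-\delta_j)w_j+\delta_jW_{j-1}$ disjoint from $F_j$. Put $\eta_0:=1$ and $\eta_j:=\delta_1\cdots\delta_j$, so that $\eta_j\to0$. By induction there are points $x_l\in S$ such that

$$W_j=\sum_{l\le j}(\eta_{l-1}-\eta_l)x_l+\eta_jS\quad\text{for all }j.$$

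By $\sigma$-convexity, the point $\sum_{l\ge1}(\eta_{l-1}-\eta_l)x_l$ belongs to every $W_j$. It lies in $S$ and in no $F_j$, a contradiction. □

The second lemma is a local form of the Krein–Šmulian theorem. We include a proof for completeness.

**Lemma A.2.** *Let $E$ be a Banach space, and let $O\subseteq B\subseteq E^*$ with $O$ convex and norm open. Let $M\subseteq E^*$ be convex. If $M\cap O\ne\emptyset$ and $M\cap B$ is weak\* closed, then $\overline M\cap O\subseteq M$.*

**Proof.** By Zorn's lemma there is a maximal convex set $H\supseteq M$ with $H\cap O\subseteq M$. Fix $a\in M\cap O$, and let $y\in\overline{H\cap B_m}\cap O$ for some $m$. The segment $[a,y]$ lies in $O$, so its intersection with $M$ is closed. Let $z$ be the point of that intersection nearest to $y$.

Since $B_m$ is norm bounded, for small $t>0$ we have

$$(1-t)z+t(H\cap B_m)\subseteq H\cap O\subseteq M\cap B.$$

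Taking weak\* closures gives $(1-t)z+ty\in M$. By the choice of $z$, it follows that $y=z\in M$.

Thus the convex set $\bigcup_m\overline{H\cap B_m}$ meets $O$ only in points of $M$. By maximality it equals $H$. By Lemma 2.2, $H$ is closed, and so $\overline M\cap O\subseteq H\cap O\subseteq M$. □
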